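# The price of debiasing annotator models in natural language evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of unbiased human evaluation is thought to be limited by annotator variance, however good the automatic metric. That conclusion treats every judgment as coming from a new annotator. We let the evaluator choose adaptively who judges which output under which prompt, and require exact unbiasedness for every population of outputs and annotators. For every latent-class population, we characterize the optimal product of cost and variance. It can be arbitrarily far below the annotator variance. One procedure attains it asymptotically without assuming any annotator model, and assuming the correct model would save nothing more. Gold outputs and reference annotators determine the optimum to within a factor of 9. An exact formula is impossible: no algorithm computes the optimum to a prescribed accuracy.

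## 1 Introduction

Chaganty, Mussmann and Liang (2018) combined human judgments with an automatic metric by means of control variates. With $n$ judgments their estimator has variance

$$\frac1n\left(\sigma_f^2(1-\rho^2)+\sigma_a^2\right),\tag{1}$$

where $\sigma_f^2$ is the variance of output quality, $\rho$ is its correlation with the metric, and $\sigma_a^2$ is the annotator variance. They proved that (1) is minimax optimal for independent judgments. In that setting, no metric can remove $\sigma_a^2$.

Real annotators judge many outputs and have stable tastes. Chaganty et al. left open whether a model of annotators could overcome their bound. The question is harder than the original one for two reasons. An evaluation design is now an adaptively grown graph of outputs and annotators. Also, an annotator model can be wrong, so it needs debiasing just as a metric does.

Call the least product of cost and variance among unbiased procedures the *price*. We prove three results.

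1. **Annotator models can be debiased at no asymptotic cost.** For latent-class populations, the price equals an information bound that applies even to an evaluator who assumes the model (Theorem 3.1).
2. **Simple designs are within a constant factor.** Three problems, about one output, one annotator and one pair, determine the price to within a factor of 9 (Theorem 4.1).
3. **The exact price is uncomputable**, even from a complete finite description of the population (Theorem 5.1).

All proofs are in Appendix A.

## 2 Disagreement in human evaluation

Consider binary judgments with no metric. A fraction $\delta\le 1/2$ of outputs is uncontroversial: half of these are accepted by everyone, and half are rejected by everyone. Every other output is accepted by half of the annotators. This can happen in two ways.

- **Coins.** Judgments of contested outputs are independent coin flips.
- **Camps.** Half of the contested outputs are terse and half are detailed. Half of the annotators accept only the terse ones, and the rest accept only the detailed ones.

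Both populations have $\sigma_f^2=\delta/4$ and $\sigma_a^2=(1-\delta)/4$. For $\delta=0.05$, formula (1) says that even a perfect metric reduces cost by a factor of only about 1.05.

Their prices are nevertheless very different. We will show that Coins has price at least $(\delta+(1-\delta)^2)/4$, while Camps has price exactly $\delta/2$. For $\delta=0.05$, Camps can be evaluated **ten times more cheaply** than by the sample mean.

The saving comes from showing each output to one member of each camp. By itself, this design is biased as soon as the two-camp description is slightly wrong. The task is to remove that bias without giving back the saving.

## 3 Statistical estimation with returning annotators

Outputs have independent hidden types $U\sim\pi$, and annotators have independent hidden types $W\sim\nu$. Each output–annotator pair, or *cell*, has an answer sheet $R$ in a fixed finite set. Given the types, the sheets are independent with law $K(\cdot\mid U,W)$. We call $M=(\pi,\nu,K)$ a *population*.

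With arbitrary type spaces, this is the general form of an array with independently sampled rows and columns (Aldous, 1981; Hoover, 1979). A population is *latent-class* if both type spaces are finite. Examples include Dawid–Skene models with finitely many confusion matrices.

There are finitely many *prompts*. Each reveals a function of the sheet at a positive cost, and together they determine the sheet. One prompt returns the rating $Y$, and the target is $\mu=\mathbb E Y$. The automatic metric $g(U)$ is free and takes finitely many values with known positive probabilities. We may therefore draw outputs with any chosen metric value.

A *protocol* $T$ repeatedly selects an output, an annotator and a prompt, and then reports a bounded real number, also written $T$. It may adapt, randomize, and reuse outputs and annotators. Its number of queries is bounded, but the bound is arbitrary. Let $C_M(T)$ be its expected cost.

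A protocol is *unbiased* if $\mathbb E T=\mu$ in every population with the given law of $g$. The price is

$$V(M)=\inf_{T\text{ unbiased}} C_M(T)\operatorname{Var}_M(T).$$

### 3.1 Fresh pairs

Suppose there is one prompt, of unit cost. Write $f(U)=\mathbb E[Y\mid U]$ and $h(W)=\mathbb E[Y\mid W]$. Applying control variates to one fresh pair shows that $V\le\sigma_f^2(1-\rho^2)+\sigma_a^2$. The annotator variance has three parts:

$$\sigma_a^2=\underbrace{\operatorname{Var}h}_{\text{leniency}}+\underbrace{\operatorname{Var}\big(\mathbb E[Y\mid U,W]-f-h\big)}_{\text{taste}}+\underbrace{\mathbb E\operatorname{Var}(Y\mid U,W)}_{\text{noise}}.$$

Control variates pay for all three.

### 3.2 The optimal price

A *direction* $d=(a,b,c)$ consists of bounded functions $a(U)$, $b(W)$ and $c(U,W,R)$ with

$$\mathbb E[a\mid g]=0,\qquad \mathbb E b=0,\qquad \mathbb E[c\mid U,W]=0.$$

For small $t$, multiplying $\pi,\nu,K$ by $1+ta,\,1+tb,\,1+tc$ gives a population $M_t$. The target moves at rate $\mu'(d)=\mathbb E[(a+b+c)Y]$.

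Sum $a$, $b$ and $c$ over the outputs, annotators and cells that a protocol touches. The *score* $S_d$ is the conditional expectation of this sum given the transcript, which includes the protocol's own randomness. The largest Fisher information per unit cost is

$$I(d)=\sup_{T:\,C_M(T)>0}\frac{\mathbb E S_d^2}{C_M(T)}.$$

**Theorem 3.1.** *For every population,*

$$V(M)\ \ge\ \sup\{\mu'(d)^2: I(d)\le1\},\tag{2}$$

*and equality holds for every latent-class population. Moreover, there is a single sequence of unbiased protocols which, in every population $M$, has expected cost $(1+o(1))n$ and variance $(V(M)+o(1))/n$.*

The proof of (2) uses unbiasedness only along the paths $M_t$. If $M$ is latent-class, these paths keep its classes. An evaluator who assumes those classes, and is unbiased only when the assumption holds, therefore pays the same price.

The theorem also gives a replacement for (1) that holds against all protocols.

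**Corollary 3.2.** *With one prompt of unit cost, every population satisfies*

$$V\ \ge\ \big(\mathbb E\operatorname{sd}(f\mid g)\big)^2+\operatorname{Var}h+\big(\mathbb E\operatorname{sd}(Y\mid U,W)\big)^2.\tag{3}$$

*Equality can hold when taste accounts for an arbitrarily large share of $\sigma_a^2$.*

Suppose that the taste term vanishes, $\mathbb E[f\mid g]$ is affine in $g$, and both conditional standard deviations in (3) are constant. Then (3) matches (1), and the estimator of Chaganty et al. is optimal among all protocols.

### 3.3 Debiasing an annotator model

Call $T$ *locally unbiased* at $M$ if $\frac{d}{dt}\mathbb E_{M_t}T\big|_{t=0}=\mu'(d)$ for every direction $d$. Such a protocol may rely heavily on the model. We now construct a correction for it.

We call outputs and annotators *nodes*. A *$k$-block* consists of $k$ annotators and $k$ outputs of each metric value. Any protocol with at most $k$ queries can be run inside a $k$-block. Let $T_0$ be the protocol that reports the rating of one random pair.

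> **Algorithm 1: Correction for an annotator model**
>
> **Input:** a latent-class model $M$, a protocol $T$ with at most $k\ge 1$ queries, and an integer $s\ge k$.
>
> 1. For a $k$-block $A$, let $\psi(A)$ be $T_0-T$, averaged over internal randomness and over permutations of annotators and of outputs with equal metric value. Let $\bar\psi=\mathbb E_M[\psi\mid\text{types}]$.
> 2. Buy all sheets of an $s$-block, called the *panel*.
> 3. Draw a fresh $s^2$-block $B$. Label each of its nodes with a type, by buying its sheets with the panel (Lemma A.3).
> 4. Partition the nodes of $B$, independently of the data, into $s$-blocks $B_1,\dots,B_s$. Buy all sheets inside each.
> 5. Let $\hat\psi(A)$ be $\bar\psi$ evaluated at the labels of $A$. Averaging over $k$-blocks $A$, return
> $$\operatorname*{avg}_{A\subset B}\hat\psi(A)+\frac1s\sum_{j=1}^s\operatorname*{avg}_{A\subset B_j}\big(\psi(A)-\hat\psi(A)\big).$$

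The model acts as a control variate for whole blocks. It predicts on the order of $s^4$ cells, while only order $s^3$ are bought.

**Proposition 3.3.** *In every population, Algorithm 1 has mean $\mu-\mathbb E T$. If $T$ is locally unbiased at $M$, then under $M$ the algorithm has cost $O(s^3)$ and variance $O(s^{-4})$, and consequently $V(M)\le C_M(T)\operatorname{Var}_M(T)$.*

### 3.4 Discussion of assumptions

We assume that outputs and annotators are plentiful, that annotators can be recalled, and that their behavior does not drift. The target is the population's mean rating, so unreliable annotators count toward it. The price is a large-budget quantity, and the constants in Proposition 3.3 depend on $M$ and $T$. Equality in (2) is proved only for finitely many types. Unbiasedness and the bounds (2) and (3) need no such restriction.

## 4 Gold outputs and reference annotators

The quantity $I(d)$ involves all adaptive graphs. We now reduce it to problems with no graph to choose. Fix a latent-class population. Discard types of probability zero, and merge *twins*: types with identical response laws and, for outputs, identical metric value.

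Consider three idealized protocols, each of which may adapt and randomize.

| Probe | What it does | Required derivative of its mean along $(a,b,c)$ |
|---|---|---|
| Output | Shows one fresh output to annotators whose types it selects | $\mu'(a,0,c)$ |
| Annotator | Shows one fresh annotator outputs whose types it selects | $\mu'(0,b,c)$ |
| Cell | Selects both types and queries one cell | $\mu'(0,0,c)$ |

Let $V_{\rm out}$, $V_{\rm ann}$ and $V_{\rm cell}$ be the infima of cost times variance over probes with the required derivative. Put

$$G=\left(\sqrt{V_{\rm out}}+\sqrt{V_{\rm ann}}+\sqrt{V_{\rm cell}}\right)^2.$$

**Theorem 4.1.** *Every latent-class population satisfies*

$$G/9\ \le\ \max(V_{\rm out},V_{\rm ann},V_{\rm cell})\ \le\ V\ \le\ G.$$

The upper bound describes a design. Rate new outputs with reference annotators, test new annotators on gold outputs, add the two results, and subtract the part counted twice.

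The constant does not depend on the number of types or prompts. Both ends are attained: $V=G$ for Camps, and $V=G/9$ when there is one type on each side. If the metric reveals the output's type, then $a=0$ and annotator probes are ordinary protocols, so $V=V_{\rm ann}$. Thus $V_{\rm ann}$ takes over the role of $\sigma_a^2$ as the cost that remains with an ideal metric.

## 5 There is no formula for the exact price

A judgment that joins a new output to a new annotator is informative about both. Exploiting this optimally can require arbitrarily intricate designs.

**Theorem 5.1.** *From any Turing machine one can compute a rational number $v$, a finite set of prompts with integer costs, and a latent-class population with rational probabilities and a constant metric, such that $V=v$ if the machine halts and $V>v$ otherwise. Hence no algorithm approximates $V$ to a prescribed accuracy.*

The last sentence follows because such an algorithm would enumerate the machines that do not halt.

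## 6 Related work

The estimator of Chaganty et al. (2018) is a forerunner of prediction-powered inference (Angelopoulos et al., 2023) and its active version (Zrnic and Candès, 2024). Related efficiency bounds, such as those of Mou et al. (2022) and Dorner et al. (2024), concern independent observations.

Dawid and Skene (1979) and Passonneau and Carpenter (2014) use annotator models to recover latent labels. Karger et al. (2014) and Khetan and Oh (2016) give order-optimal assignments for that purpose, assuming the model is correct.

Generalizability theory compares fixed crossed designs through variance components (Brennan, 2001). Owen (2007) and Menzel (2021) study inference for means of crossed arrays. Pandita et al. (2026) and Sadab and Sakhawat (2026) document the effect of persistent annotators on evaluation. To our knowledge, none of this work determines the optimum over adaptive designs and all unbiased estimators.

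Several of our tools are borrowed. Inequality (2) is a sequential Cramér–Rao bound (Wolfowitz, 1947), and Lemma A.2 is a form of Elfving's (1952) duality. Algorithm 1 combines the difference estimator (Cassel et al., 1976) with degenerate U-statistics (Hoeffding, 1948). Lemma A.3 compares nodes through third nodes, as in Zhang et al. (2017). Theorem 5.1 rests on the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025). Our contribution there is the reduction.

## 7 Discussion

Annotator variance combines quantities with different costs. Leniency and independent noise impose the floor (3). Systematic differences of taste can sometimes be removed entirely, with no bias if the model of those differences is wrong. A prompt with low agreement may therefore still be cheap to use.

Three questions remain open. Does equality in (2) hold for continuous types? Is the price computable with a single prompt, given that Theorem 5.1 uses many artificial ones? And how large are the savings on real data at realistic budgets?

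## A Proofs

Unless indicated otherwise, expectations are under $M$. Write $\|T\|=\sqrt{C_M(T)\operatorname{Var}_M T}$.

Run $T$ inside a finite block. The likelihood ratio of the block under $M_t$ is a finite product of factors $1+ta$, $1+tb$ and $1+tc$. Terms for untouched nodes and cells have conditional mean zero. Hence

$$T'(d):=\tfrac{d}{dt}\mathbb E_{M_t}T\big|_{t=0}=\mathbb E[TS_d],\qquad \mathbb E S_d=0.\tag{4}$$

The same holds for probes, omitting from the score the nodes whose types are selected. For protocols, Cauchy–Schwarz gives

$$|T'(d)|\le\|T\|\sqrt{I(d)}.\tag{5}$$

Merging twins does not change the law of the observations, and a direction of the merged population lifts to the original one. For upper bounds we may therefore assume that there are no twins and no types of probability zero.

### A.1 Main theorem

We first find an optimal locally unbiased protocol by duality, and then debias it.

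**Lemma A.1.** *Given $T_1,T_2$ and $\varepsilon>0$, there is a protocol $T$ that runs one of them at random, has mean $\mathbb E T_1+\mathbb E T_2$ in every population, and satisfies $\|T\|\le\|T_1\|+\|T_2\|+\varepsilon$. The same holds for probes of a fixed kind.*

*Proof.* Let $m_i,v_i,C_i$ be the means, variances and costs under $M$. With probability $p_i$, run $T_i$ and report $m_1+m_2+(T_i-m_i)/p_i$. The mean is as claimed, and

$$\|T\|^2=(p_1C_1+p_2C_2)(v_1/p_1+v_2/p_2).$$

The infimum over $p_1/p_2$ is $(\|T_1\|+\|T_2\|)^2$. ∎

**Lemma A.2.** *Let $M$ be latent-class, and let $\mathcal C$ be all protocols or all probes of one kind. On $L=\{T':T\in\mathcal C\}$ define $N(\ell)=\inf\{\|T\|:T\in\mathcal C,\ T'=\ell\}$. For each $\ell\in L$ there is a direction $d$ such that $\ell(d)=N(\ell)$ and $\mathbb E S_d^2\le C_M(T)$ for all $T\in\mathcal C$.*

*Proof.* By scaling and Lemma A.1, $L$ is a vector space and $N$ is a seminorm. Hahn–Banach gives a linear functional on $L$ that is bounded by $N$ and equals $N(\ell)$ at $\ell$. The space of directions is finite-dimensional, so this functional is evaluation at some $d$.

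Now take any $T\in\mathcal C$ and change its report to $S_d$. By (4), $\mathbb E S_d^2\le(C_M(T)\,\mathbb E S_d^2)^{1/2}$. ∎

An *automorphism* of $M$ is a pair of permutations of the type spaces that preserves $\pi,\nu,g$ and $K$. We call a quantity *negligible* if it decays faster than every power of $s$.

**Lemma A.3.** *There is a rule that labels a node using only its metric value (for an output), the panel's sheets, and its own sheets with the panel, with the following property. Under $M$, except with negligible probability, the labels of an $s^2$-block are the images of the true types under a single automorphism.*

*Proof.* For distinct outputs $z,z''$, let $H(z,z'')$ be the fraction of panel annotators who give them the same sheet. Given their types $u,u''$, this is an average of $s$ independent indicators with mean

$$\langle K_u,K_{u''}\rangle=\sum_{w,r}\nu(w)K(r\mid u,w)K(r\mid u'',w).$$

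Fix a small $\eta>0$. By Hoeffding's inequality and a union bound, except with negligible probability, all these averages are within $\eta$ of their means and every type occurs at least three times in the panel.

Match $z$ to a panel output $z'$ with the same metric value if $|H(z,z'')-H(z',z'')|\le2\eta$ for every panel output $z''\notin\{z,z'\}$. Equal types are matched. For distinct types $u,u'$ we have $K_u\ne K_{u'}$, so $\langle K_u-K_{u'},K_{u''}\rangle\neq0$ for some $u''\in\{u,u'\}$. They are not matched if $\eta$ is small enough. The same argument applies to annotators.

The panel thus splits into clusters that coincide with the types. Except with negligible probability, the cluster frequencies (within each metric value) and the empirical sheet laws between clusters are also within $\eta$ of the truth.

Choose a bijection from clusters to types that respects $g$ and fits these numbers to within $\eta$. If $2\eta$ is below every nonzero gap between the corresponding parameters of $M$, this bijection is an automorphism. Label each node by the cluster it matches, and use a fixed default if any step fails. ∎

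**Proof of Proposition 3.3.** In any population, exchangeability gives $\hat\psi(A)$ the same law for every $k$-block $A\subset B$. The $\hat\psi$ terms therefore cancel in expectation, leaving $\mathbb E\psi=\mu-\mathbb E T$. Steps 2–4 cost $O(s^3)$.

Suppose $T$ is locally unbiased at $M$. Then $\mathbb E\psi$ has derivative zero in every direction. Since $\psi$ is symmetric, varying $a$, $b$ and $c$ separately gives

$$\mathbb E[\psi\mid\text{type of one node}]=\mathbb E\psi,\qquad \mathbb E[\psi\mid U,W,R]=\mathbb E[\psi\mid U,W],\tag{6}$$

where $(U,W,R)$ belongs to any one cell.

The function $\bar\psi$ is invariant under automorphisms, and the algorithm's report is bounded uniformly in $s$. By Lemma A.3, replacing labels with true types changes the variance negligibly. We bound the two terms after this replacement.

*First term.* By the first identity in (6), the values of $\bar\psi$ on two $k$-blocks are uncorrelated unless the blocks share at least two nodes. In an $s^2$-block, a fraction $O(s^{-4})$ of pairs do so. The variance is therefore $O(s^{-4})$.

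*Second term.* Put $e=\psi-\bar\psi$ and consider two $k$-blocks.

- If they share no cell, their values of $e$ are independent and centered given all types.
- If they share exactly one output and one annotator, their values are independent given that cell's $(U,W,R)$. They are conditionally centered by the second identity in (6).

A nonzero covariance thus requires at least three shared nodes. In an $s$-block, a fraction $O(s^{-3})$ of pairs have this property. Averaging over the $s$ independent blocks gives variance $O(s^{-4})$.

The correction has cost times variance $O(1/s)$. Combine it with $T$ by Lemma A.1 and let $s\to\infty$. ∎

**Proof of Theorem 3.1.** An unbiased protocol has $T'=\mu'$, so (5) gives (2).

For latent-class $M$, apply Lemma A.2 to $\mu'=T_0'$. It gives a direction with $I(d)\le1$ and $\mu'(d)=N(\mu')$. Proposition 3.3 gives $V\le N(\mu')^2$, which proves equality.

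It remains to construct one sequence of protocols for all populations. A protocol with at most $k$ queries is a mixture of finitely many decision trees. Replace its report by its average given the tree and the leaf. In every population, this preserves the mean and cost and does not increase the variance.

For each $k$, the resulting unbiased protocols form a subset of a Euclidean space, on which cost and variance at any $M$ are continuous. Taking countable dense subsets gives unbiased protocols $T_1,T_2,\dots$ with $\inf_j\|T_j\|^2=V(M)$ for every $M$. Each has bounded report and cost. Each also has expected cost bounded below uniformly in $M$, because the probability of making a first query does not depend on $M$. (We exclude the trivial case of a one-point rating scale.)

Fix $J$. Spend $O(\sqrt n)$ on estimates $\hat C_j,\hat v_j$ of the costs and variances for $j\le J$, clipped to their known ranges. Select the $j$ minimizing $\hat C_j\hat v_j$, and average $\lceil n/\hat C_j\rceil$ fresh runs of $T_j$.

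This is unbiased conditionally on the first stage. The estimates are consistent uniformly in $M$. Hence, uniformly in $M$, the expected cost divided by $n$ tends to 1, and $n$ times the variance tends to $\min_{j\le J}\|T_j\|^2$. Uniformity allows $J$ to grow slowly with $n$. ∎

**Proof of Corollary 3.2.** Take

$$a=t_1\frac{f-\mathbb E[f\mid g]}{\operatorname{sd}(f\mid g)},\qquad b=t_2\frac{h-\mu}{\operatorname{sd}(h)},\qquad c=t_3\frac{Y-\mathbb E[Y\mid U,W]}{\max(\operatorname{sd}(Y\mid U,W),\eta)},$$

with $0/0=0$ and $\eta>0$. Reveal each type and sheet when it is first touched. The sum defining $S_d$ is then a martingale, and a query adds at most one term of each kind. Hence $I(d)\le t_1^2+t_2^2+t_3^2$. As $\eta\to0$,

$$\mu'(d)\to t_1\,\mathbb E\operatorname{sd}(f\mid g)+t_2\operatorname{sd}(h)+t_3\,\mathbb E\operatorname{sd}(Y\mid U,W).$$

Optimizing over unit vectors $(t_1,t_2,t_3)$ gives (3).

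For equality, take independent uniform signs $\epsilon_i$, a constant metric, $U=(\epsilon_1,\epsilon_2)$, $W=(\epsilon_3,\epsilon_4)$ and

$$Y=x_1\epsilon_1+x_2\epsilon_3+x_3\epsilon_2\epsilon_4+x_4\epsilon_5,$$

with all 16 signed sums of the $x_i$ distinct. Then $Y-x_3\epsilon_2\epsilon_4$ is a function of $Y$. It is locally unbiased because $\mathbb E_{M_t}[\epsilon_2\epsilon_4]=O(t^2)$. Proposition 3.3 gives $V\le x_1^2+x_2^2+x_4^2$, which equals (3) however large $x_3$ is. ∎

### A.2 Reduction to probes

**Proof of Theorem 4.1.** The first inequality is immediate.

*Lower bound on $V$.* Apply Lemma A.2 to output probes. Their scores do not involve $b$, so we obtain $d=(a,0,c)$ with $\mu'(d)^2=V_{\rm out}$ and with $\mathbb E S_d^2$ at most the expected cost for every output probe. By (2), it suffices to show $I(d)\le1$.

Take any protocol and add all annotator types to its transcript. This can only increase $\mathbb E S_d^2$. Given these types, the rows belonging to different outputs are independent. They remain independent given the transcript, since each answer constrains one row.

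The enlarged score is therefore $\sum_zS_z$, where $S_z$ depends only on the annotator types and the observations in row $z$. Each $S_z$ evolves as a martingale, and each query changes only one of them. Hence

$$\mathbb E\Big(\sum_zS_z\Big)^2=\sum_z\mathbb E S_z^2.$$

The protocol's interaction with row $z$ is an output probe that simulates everything else with its own randomness. That probe's score is $S_z$. So $\mathbb E S_z^2$ is at most the expected cost spent on $z$, and summing gives $I(d)\le1$.

For $V_{\rm ann}$, reveal the output types and use columns. For $V_{\rm cell}$, reveal all types and use cells.

*Upper bound on $V$.* Fix $d$ with $I(d)\le1$. Let $T$ be a probe of any of the three kinds, with the required derivative $\ell$, centered so that $\mathbb E T=0$. We claim that $|\ell(d)|\le\|T\|$.

Label an $s^2$-block using Lemma A.3, at cost $O(s^3)$. Except with negligible probability, the labels are correct up to an automorphism and every type occurs $\Omega(s^2)$ times. Each pair of types then has $\Omega(s^4)$ unused cells.

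Run the probe $m=\lceil s^{7/2}\rceil$ times, supplying labeled nodes wherever it selects a type. Use a new output, a new annotator or an unused cell for each run, as appropriate. Report the average, or zero if the supply is insufficient. This is an ordinary protocol.

Condition on the types and sheets of the first stage, on the good event above. The runs are independent copies of the probe, up to an automorphism. Automorphisms preserve its cost, mean and variance, and they preserve $\ell$. In particular, the conditional mean is zero, so the first stage's score contributes nothing to (4) on this event.

The complementary event contributes negligibly, because reports, costs and scores are polynomially bounded in $s$. The protocol thus has derivative $\ell(d)+o(1)$, and its cost times variance is $\|T\|^2+o(1)$. The claim follows from (5).

Finally,

$$\mu'(a,b,c)=\mu'(a,0,c)+\mu'(0,b,c)-\mu'(0,0,c),$$

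so $|\mu'(d)|\le\sqrt G$. Equality in (2) gives $V\le G$. ∎

**The examples of Section 2.** The bound for Coins is (3).

For Camps, sheets are determined by types and $h$ is constant. Hence $V_{\rm ann}=V_{\rm cell}=0$ and $V=V_{\rm out}$. Asking one annotator from each camp returns $f(U)$ at cost 2, so $V_{\rm out}\le\delta/2$.

For the converse take $a=2f-1$, for which $\mu'=\delta/2$. After one answer, $a$ has conditional mean $\pm\delta$ and conditional variance $\delta-\delta^2$. If a probe makes a first query with probability $p_1$ and a second with probability $p_2\le p_1$, then

$$\mathbb E S_d^2\le p_1\delta^2+p_2(\delta-\delta^2)\le(p_1+p_2)\,\delta/2.$$

Its expected cost is at least $p_1+p_2$, so Cauchy–Schwarz gives $V_{\rm out}\ge\delta/2$.

### A.3 Uncomputability

A *test* consists of generators $\sigma_1,\dots,\sigma_r$, a finite set $\Omega_0$ of words in them and their inverses, and a family $\mathcal A$ of subsets of $\Omega_0$. Interpret the generators as permutations of a finite nonempty set. A point *passes* if the words of $\Omega_0$ that fix it form a member of $\mathcal A$.

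**Theorem A.4** (Bowen, Chapman, Lubotzky and Vidick, 2024; Bowen, Chapman and Vidick, 2025). *From a Turing machine one can compute a test with the following property. If the machine halts, some permutations of a finite set make every point pass. Otherwise there is $\lambda>0$ such that, for all permutations of any finite set, at least a fraction $\lambda$ of the points fail.*

These authors use a probability distribution over finitely many such conditions. Taking the conjunction of the conditions gives the form above.

We build a population in which every node holds a secret that affects $\mu$. The cheapest way to learn the secrets will be to query a graph that passes the test.

**Routes and colors.** Let $D=r+1$, and call $0,\dots,r$ *ports*. A *route* is a sequence of ports. Translate $\sigma_i$ into the route $(i,0)$ and $\sigma_i^{-1}$ into $(0,i)$, reading words in the order in which their letters act. Choose $\ell\ge1$ so that all translated words have length at most $\ell$. Let $\Omega$ be the set of all routes of length at most $\ell$.

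A *color* is a map $\gamma:\Omega\to\{1,\dots,|\Omega|\}$. Put

$$\mathrm{Cl}(\gamma)=\{\omega\in\Omega:\gamma(\omega)=\gamma(\emptyset)\}.$$

A color is *accepting* if the words of $\Omega_0$ whose routes lie in $\mathrm{Cl}(\gamma)$ form a member of $\mathcal A$. Colors $\gamma,\gamma'$ are *compatible at port $i$* if $\gamma'(\omega)=\gamma(i\omega)$ and $\gamma(\omega)=\gamma'(i\omega)$ whenever $|\omega|<\ell$.

**Types.** On both sides, a type is a uniform vector over $\mathbb F_3$. Its coordinates are a *secret* $\xi$, a *pad* $p_{\gamma,i}$ for each color and port, and a *key* $k_{\omega,j}$ for each $\omega\in\Omega$ and $0\le j\le|\omega|$. Define the masked secrets

$$m_\gamma=\xi+\sum_i p_{\gamma,i}+\sum_{\omega\in\mathrm{Cl}(\gamma)}\big(k_{\omega,|\omega|}-k_{\omega,0}\big).$$

**Prompts.** For an output $x$ and an annotator $y$, the rating costs $D+1$ and equals

$$Y=\tfrac12\big(\mathbf 1\{\xi(x)=0\}+\mathbf 1\{\xi(y)=0\}\big).$$

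There is also a prompt $(i,\gamma,\gamma')$ of cost 1 whenever $\gamma$ is accepting and $\gamma,\gamma'$ are compatible at $i$. It reveals

- $m_\gamma(x)$, $p_{\gamma,i}(x)$, $m_{\gamma'}(y)$ and $p_{\gamma',i}(y)$;
- $k_{\omega,j}(y)-k_{\omega,j-1}(x)$ and $k_{\omega,j}(x)-k_{\omega,j-1}(y)$, for all $\omega,j$ with $\omega_j=i$.

We view this query as an edge with port $i$ that gives $x$ the color $\gamma$ and $y$ the color $\gamma'$. Parallel edges are allowed. The sheet is the list of answers to all prompts.

**Lemma A.5.** *If the machine halts, then $V\le D/9$.*

*Proof.* Take permutations of $N$ points under which every point passes. Use one output and one annotator for each point. Join output $x$ to annotator $x$ at port 0, and to annotator $\sigma_i(x)$ at port $i\ge1$. Write $x\omega$ for the end of the route $\omega$ from a node $x$.

Greedily assign names in $\{1,\dots,|\Omega|\}$ so that distinct nodes within distance $\ell$ have distinct names. Give each node $x$ the color $\gamma_x(\omega)=\text{name}(x\omega)$. Adjacent colors are compatible, and $\mathrm{Cl}(\gamma_x)$ is exactly the set of routes that return to $x$. Output colors are therefore accepting, and we can query every edge, at total cost $DN$.

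Along a returning route, the revealed key differences telescope to $k_{\omega,|\omega|}(x)-k_{\omega,0}(x)$. All pads of color $\gamma_x$ at $x$ are also revealed. Hence every secret can be decoded.

Report the fraction of the $2N$ secrets that are zero. This has mean $\mu(M_t)$ along every direction, because sheets are determined by types. Its variance is $(2/9)/(2N)$. Proposition 3.3 gives $V\le D/9$. ∎

**Lemma A.6.** *Always $V\ge D/9$. If the machine does not halt, then $V>D/9$.*

*Proof.* Let $\chi(\xi)=\mathbf 1\{\xi=0\}-1/3$ and $d=(\chi,\chi,0)$, so that $\mu'(d)=2/9$. By (5), it suffices to show that $I(d)\le4/(9D)$, with strict inequality if the machine does not halt.

Fix a protocol. Enlarge its transcript to $\mathcal T$ by revealing both secrets at every rating query. All observations are now linear, so given $\mathcal T$ the types are uniform on an affine subspace.

*Step 1: exposed nodes.* Call a node *exposed* once it has been in a rating query, or has received one and the same color at all $D$ ports. An unexposed node has an unrevealed pad of every color. Adding a constant to its secret and subtracting it from one such pad of each color changes no answer. Its secret is therefore uniform given the transcript so far and all other secrets.

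Whether a query exposes a node is determined before the answer is seen. So the sum $Z$ of $\chi(\xi)$ over exposed nodes is a martingale, if secrets are revealed upon exposure. With $F$ exposed nodes at the end, $\mathbb E Z^2=\frac29\mathbb E F$. Unexposed nodes contribute nothing to the score. Hence

$$\mathbb E S_d^2\le\mathbb E\big[\mathbb E[Z\mid\mathcal T]^2\big]=\tfrac29\mathbb E F-\mathbb E\operatorname{Var}(Z\mid\mathcal T).\tag{7}$$

*Step 2: wasted cost.* Let $Q$ be the realized cost. The *load* of a node is the total cost of the queries involving it, so the loads sum to $2Q$. An exposed node has load at least $D$. Put $\Delta=2Q-DF\ge0$. Then (7) already gives $I(d)\le4/(9D)$.

From now on, suppose the machine does not halt. Call a node *regular* if it is exposed and has load exactly $D$. Such a node has one color, one edge at each port, and no rating query. Every other node contributes at least a fraction $1/(D+1)$ of its load to $\Delta$. The irregular nodes thus have total load at most $(D+1)\Delta$. If $X$ is the set of regular outputs, then

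$$Q\le D|X|+(D+1)\Delta.\tag{8}$$

*Step 3: routes that fail to return.* Call $x\in X$ *deep* if all nodes within distance $\ell$ are regular. Every other member of $X$ is reached, by a route through regular nodes, from the regular end of an edge at an irregular node. So at most $(D+1)|\Omega|\Delta$ members of $X$ are not deep.

Following the route $(i,0)$ through regular nodes defines a partial injection of $X$. Extend it to a permutation $\sigma_i$. At a deep output, the words of $\Omega_0$ act by their routes. By Theorem A.4, the number $\beta$ of deep outputs that fail the test satisfies

$$\beta\ge\lambda|X|-(D+1)|\Omega|\Delta.\tag{9}$$

At a deep output $x$, compatibility gives $\gamma_x(\omega)=\gamma_{x\omega}(\emptyset)$ by induction on $|\omega|$. Every returning route therefore lies in $\mathrm{Cl}(\gamma_x)$. If the two sets were equal, $x$ would pass, because $\gamma_x$ is accepting. So each deep failing $x$ has a route $\omega\in\mathrm{Cl}(\gamma_x)$ that ends at some $x'\ne x$.

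*Step 4: such routes lose information.* Let $x=x_0,\dots,x_{|\omega|}=x'$ be the nodes of this route. Add 1 to $k_{\omega,j}(x_j)$ for every $j$. These nodes are regular, so no revealed key difference changes. The masked secret of $x$ changes, and possibly that of $x'$. Restore them by adjusting $\xi(x)$ and, if needed, $\xi(x')$. This translation preserves $\mathcal T$, changes $\xi(x)$, and changes no other secret except possibly $\xi(x')$.

Given $\mathcal T$, the secrets are affine functions on an affine subspace. Group the nonconstant secrets of exposed nodes by proportionality of their linear parts. Different groups are pairwise independent, so their contributions to $\operatorname{Var}(Z\mid\mathcal T)$ add.

By the translation above, the group of $x$ is contained in $\{x,x'\}$. Its contribution to $Z$ is, up to a constant, a sum of one or two point indicators of a uniform element of $\mathbb F_3$. Such a sum has variance at least $2/9$. Each of these groups contains at most two failing outputs, so

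$$\operatorname{Var}(Z\mid\mathcal T)\ge\beta/9.$$

*Step 5: conclusion.* Substituting into (7) gives

$$\mathbb E S_d^2\le\frac4{9D}\mathbb E Q-\mathbb E\Big[\frac{2\Delta}{9D}+\frac\beta9\Big].$$

By (8) and (9), the bracket is at least $\eta Q$, for some $\eta>0$ depending only on the test. Hence $I(d)\le4/(9D)-\eta$. ∎

**Proof of Theorem 5.1.** The construction is computable from the test, and the test is computable from the machine. Apply Lemmas A.5 and A.6 with $v=D/9$. ∎

## References

- Aldous (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*
- Angelopoulos, Bates, Fannjiang, Jordan and Zrnic (2023). Prediction-powered inference. *Science*.
- Bowen, Chapman, Lubotzky and Vidick (2024). The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.
- Bowen, Chapman and Vidick (2025). The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.
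- Brennan (2001). *Generalizability Theory*. Springer.
- Cassel, Särndal and Wretman (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*.
- Chaganty, Mussmann and Liang (2018). The price of debiasing automatic metrics in natural language evaluation. *ACL*.
- Dawid and Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*.
- Dorner, Nastl and Hardt (2024). Limits to scalable evaluation at the frontier: LLM as judge won't beat twice the data. arXiv:2410.13341.
- Elfving (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*
- Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Hoover (1979). Relations on probability spaces and arrays of random variables. IAS preprint.
- Karger, Oh and Shah (2014). Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*.
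- Khetan and Oh (2016). Achieving budget-optimality with adaptive schemes in crowdsourcing. *NeurIPS*.
- Menzel (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica*.
- Mou, Wainwright and Bartlett (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.
- Owen (2007). The pigeonhole bootstrap. *Ann. Appl. Stat.*
- Pandita, Korn, Welty and Homan (2026). Improving reproducibility in evaluation through multi-level annotator modeling. arXiv:2605.13801.
- Passonneau and Carpenter (2014). The benefits of a model of annotation. *TACL*.
- Sadab and Sakhawat (2026). Two emojis of difference: What multilingual affective generation benchmarks actually measure. arXiv:2609.29445.
- Wolfowitz (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*
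- Zhang, Levina and Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*.
- Zrnic and Candès (2024). Active statistical inference. *ICML*.
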